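# The Capacity of a Step-wise Judge: What an Incorrect Rollout Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step-wise judge lets a reasoning model learn from an incorrect response by indicating where it first went wrong. Real judges are noisy and biased, and it has been unclear how much they can teach. We answer this question for an arbitrary judge, described by the verdict distributions it may produce for each position of the first error. We define an explicit capacity $C$ and prove that the minimax number of incorrect rollouts for learning one of $N$ tasks is $(1+o(1))\ln N/C$. This holds for every horizon and branching number, and prompts may have many correct solutions. When solutions are unique, an algorithm with polynomial-time rounds replaces demonstrations at a price of $1/C$ incorrect rollouts per nat of cross-entropy. Every prompt can be solved with polynomially many judge calls if and only if $1/C$ is polynomial. The formula also exposes a weakness of common practice. At any fixed positive false-alarm rate, a judge that stops at the first flagged step has capacity exponentially small in the horizon, and no group size or voting scheme repairs this. The same judge has horizon-free capacity if it reports all its flags.

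## 1 Introduction

Reinforcement learning with verifiable rewards trains a language model on its own attempts at problems whose answers can be checked. Group Relative Policy Optimization (GRPO; Shao et al., 2024) does so by comparing several attempts at one prompt. On a hard prompt all attempts fail, and the comparison gives no update. The obstacle is not specific to GRPO: with outcome rewards alone, any algorithm may need a number of attempts exponential in the length of the solution (Mousavi-Hosseini and Erdogdu, 2026).

Chen et al. (2025) proposed Stepwise Guided Policy Optimization (SGPO) to make use of these failures. A judge model locates the first incorrect step, a majority vote stabilizes its verdict, and the response receives partial credit. They proved that SGPO learns faster than GRPO for two steps, two actions and a perfect judge. They left general horizons, general action spaces and imperfect judges open, while observing in experiments that weaker judges work nearly as well as strong ones.

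Imperfect judges are the central case, since locating errors is itself difficult (Zheng et al., 2024). A judge may overlook errors, raise false alarms, or confuse certain positions in a way that no repetition removes. We therefore ask: *given a judge, how many failures does the best possible learner need?*

We treat the judge as a communication channel whose input is the position of the first error. The learner cannot choose this input, because it does not know where it will err. By decoding greedily, however, it can confine the input distribution to an explicit polytope. The worst vertex of this polytope determines the answer, including the leading constant.

**Contribution.** We associate a capacity $C$ with every judge and prove the following.

1. *A capacity theorem.* Any class of $N$ tasks can be learned with $\ln N/C$ failures in the minimax sense, and the constant $1/C$ is exact. Free choice of prompts, groups and repeated judgments improves the worst case by at most a logarithmic factor (Theorem 3.3).
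2. *Efficient algorithms.* When solutions are unique, any online supervised training run can be reproduced without demonstrations, at $1/C$ failures per nat of its cross-entropy (Theorem 3.4). For arbitrary solution sets, any judge simulates a perfect one with $\widetilde O(KH/C)$ calls, where $H$ is the horizon and $K$ the branching number (Theorem 3.5).
3. *A separation between judging protocols.* We find the exact exponential rate at which the capacity of a noisy stop-at-first-error judge decays, and show that reporting all flags removes the decay (Theorem 4.2).

The lower bounds apply to every algorithm that learns from this feedback, including SGPO. The upper bounds use new algorithms. Related work and the origins of our techniques are discussed in Appendix A.

## 2 Preliminaries and Technical Background

**Reasoning tasks.** Fix integers $H\ge1$ and $K\ge2$. Each prompt $x$ comes with a known rooted tree. All leaves have depth $H$, and every other node has between $1$ and $K$ children. Nodes are *prefixes* and leaves are *responses*. The children of a prefix are the candidate next steps, for instance those to which a base model gives probability at least $1/K$. A step with only one candidate is *forced*.

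A *task* $f$ assigns to each prompt a nonempty set of correct responses. A prefix is *valid* if it extends to a correct response. The *first error* $\mathrm{err}_f(x,y)$ is the least $h$ for which $y_{1:h}$ is invalid, and is $\infty$ if $y$ is correct.

**Greedy responses.** Fix a prompt $x$ and a distribution $\lambda$ over tasks. We write $\lambda^y$ for the law of $\mathrm{err}_f(x,y)$ when $f\sim\lambda$. A response is *greedy* for $\lambda$ if each step moves to a child that is most likely to be valid under $\lambda$.

A distribution over responses is a special case: identify $z$ with the task whose only correct response is $z$. The first error of $y$ is then the first step at which $y$ and $z$ differ, and a greedy response is obtained by ordinary greedy decoding.

**Notation and tools.** Logarithms are natural, $D$ is the Kullback–Leibler divergence, and $\mathrm{TV}$ is the total variation distance. For $p\le\frac12$, the binary entropy satisfies
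$$p\le \mathrm{ent}(p)\le p\ln(e/p)\le2\sqrt p .$$
We use Pinsker's inequality $D\ge2\,\mathrm{TV}^2$, Hoeffding's lemma, the Azuma–Hoeffding inequality, and the following facts.

- *Minimax theorem* (Sion, 1958). A continuous concave–convex function on a product of two convex sets, one of them compact, satisfies $\sup\inf=\inf\sup$.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $A$ with probability at most $1/A$.
- *Hellinger comparison* (Birgé and Massart, 1998). Let $b(\mu,\nu)=\sum_o\sqrt{\mu(o)\nu(o)}$. If $\mu\le V\nu$, then
$$2\bigl(1-b(\mu,\nu)\bigr)\le D(\mu\|\nu)\le(4+2\ln V)\bigl(1-b(\mu,\nu)\bigr).\tag{1}$$

## 3 Main Results

We first define the capacity of a judge and prove that it determines the cost of learning. We then turn to computation. Technical lemmas are in Appendix B.

### 3.1 A Model of Imperfect Judges

A *judge* consists of a finite set $\mathcal O$ of verdicts and nonempty compact convex sets $\mathcal J_1,\dots,\mathcal J_H$ of distributions on $\mathcal O$. The set $\mathcal J_h$ contains the behaviors allowed when the first error is at step $h$. The outcome verifier is exact. We encode it by an extra symbol $\checkmark\notin\mathcal O$ and put $\mathcal J_\infty=\{\delta_\checkmark\}$.

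The learner knows these sets and a finite class $\mathcal F$ containing the true task $f^\star$. In round $t$, the environment presents a prompt $x_t$ and the learner submits a response $y_t$. Knowing $y_t$ and the past, the environment picks a distribution in $\mathcal J_h$, where $h=\mathrm{err}_{f^\star}(x_t,y_t)$. The learner observes a draw $o_t$ from it. The round is a *failure* if $y_t$ is incorrect.

The minimax cost of $\mathcal F$ is the infimum over randomized learners of the worst-case expected total number of failures. Let $M_N$ be its supremum over all prompt sets, trees and classes with $|\mathcal F|\le N$.

For $S=\{s_1<\dots<s_\ell\}\subseteq[H]$, define a distribution $m^S$ on $[H]\cup\{\infty\}$ by
$$m^S_{s_i}=(1-1/K)K^{-(i-1)},\qquad m^S_\infty=K^{-\ell}.$$
This is the law of the first error of a learner who must guess among $K$ candidates at the steps in $S$ and knows all other steps. Let $\mathcal M$ be the convex hull of all $m^S$, including $m^\emptyset=\delta_\infty$.

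For a distribution $m$ and a selection $\mu=(\mu_h)$ with $\mu_h\in\mathcal J_h$, put
$$\bar\mu=\sum_hm_h\mu_h,\qquad I(m,\mu)=\sum_hm_hD(\mu_h\|\bar\mu).$$
Thus $I(m,\mu)$ is the mutual information between $F\sim m$ and $O\sim\mu_F$. The **capacity** of the judge is
$$\boxed{\;C=\min_{\emptyset\ne S\subseteq[H]}\ \min_{\mu}\ \frac{I(m^S,\mu)}{1-K^{-|S|}}\;}\tag{2}$$
and is measured in nats per failure. Since $\checkmark$ identifies the event $F=\infty$, we have
$$I(m^S,\mu)=\mathrm{ent}(K^{-|S|})+(1-K^{-|S|})\,I(F;O\mid F<\infty).\tag{3}$$
Hence $C\ge K^{-H}$, and taking $|S|=1$ gives $C\le2\ln2$.

**Remark 3.1.** A perfect judge has $C=\mathrm{ent}(1/K)/(1-1/K)$ for every horizon. A judge whose verdict is constant gives outcome-only feedback, and has $C=\mathrm{ent}(K^{-H})/(1-K^{-H})$.

**Remark 3.2.** Verdicts may be positions, lists of flagged steps or quantized process rewards. The sets $\mathcal J_h$ may overlap, so the judge may be able to hide the difference between two positions completely. Its choice within $\mathcal J_h$ may depend on the content of the response, which allows systematic bias.

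### 3.2 The Capacity Theorem

Our learner keeps a strictly positive distribution $w$ on $\mathcal F$. Given a prompt and a tolerance $\xi\in(0,\frac12]$, a *plan* $(y,e)$ is a response $y$ together with multipliers $e_h(o)\ge\xi$, defined for those $h$ with $w^y_h>0$, such that
$$\sum_hw_h^y\,e_h(o)=1\quad\text{for all }o\in\mathcal O\cup\{\checkmark\}.$$
The *score* of the plan for a task $f$, with $h=\mathrm{err}_f(x,y)$, is
$$\psi_f(y,e)=\min_{\mu\in\mathcal J_h}\sum_o\mu(o)\ln e_h(o)-C\,\mathbf 1\{h<\infty\}.$$

> **Algorithm 1.** The inputs are a strictly positive prior $\rho$ on $\mathcal F$ and $\varepsilon\in(0,1]$. Start with $w=\rho$. In round $t$:
>
> 1. Set $\xi=\varepsilon/(8t^2)$, $B=C+\ln\frac1{\xi\min_fw(f)}$, $n=\lceil B^3/(2\xi^2)\rceil$ and $\lambda_1=w$.
> 2. For $j=1,\dots,n$, let $y^j$ be greedy for $\lambda_j$. Choose a plan $(y^j,e^j)$ that maximizes $\sum_f\lambda_j(f)\psi_f(y^j,e)$ over $e$ to within $\xi$. Set $\lambda_{j+1}(f)\propto\lambda_j(f)\exp(-4\xi\psi_f(y^j,e^j)/B^2)$.
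> 3. Draw $j$ uniformly from $[n]$, submit $y^j$ and observe $o$. Multiply each $w(f)$ by $e^j_h(o)$, where $h=\mathrm{err}_f(x_t,y^j)$.

Only the last step calls the judge.

**Theorem 3.3.** *The following hold for every $H$, every $K$ and every judge.*

*(i) Against every environment, Algorithm 1 has at most $\bigl(\ln(1/\rho(f^\star))+\varepsilon\bigr)/C$ failures in expectation. In particular, $M_N\le\ln N/C$ for all $N$.*

*(ii) We have*
$$\lim_{N\to\infty}\frac{M_N}{\ln N}=\frac1C .$$
*The lower bound holds with i.i.d. prompts, unique correct responses and a memoryless judge.*

*(iii) There is an integer $2\le k<4K/C^2$ such that, for every $n$, some class of $N=k^n$ tasks on $n$ prompts has the following property. Any learner that chooses and repeats prompts freely, and eventually solves all of them, has in the worst case at least*
$$\frac n{256\,C}\ge\frac{\ln N}{256\,C\ln(4K/C^2)}$$
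*failures in expectation.*

*Proof.* To show (i), let $w_t$ be the distribution at the start of round $t$. The definition of a plan keeps $w_t$ a strictly positive distribution. By Lemma B.2, the plans of round $t$ have average score at least $-4\xi=-\varepsilon/(2t^2)$ for every task. The score takes the worst element of $\mathcal J_h$ separately for each plan, so the environment gains nothing from seeing which plan was drawn. Therefore
$$\mathbb E\bigl[\ln w_{t+1}(f^\star)-\ln w_t(f^\star)\bigr]\ge C\,\mathbb P(\text{round }t\text{ fails})-\frac{\varepsilon}{2t^2}.$$
Summing over $t$ and using $w_t(f^\star)\le1$ gives the first claim. For the second, take $\rho$ uniform and let $\varepsilon\to0$.

To show (ii), let $S$ and $\mu$ attain (2). Put $m=m^S$, $k=K^{|S|}$ and $I=I(m,\mu)$, so that $C=I/(1-1/k)$. Let $\mathcal T_S$ be the tree with $K$ candidates at the steps in $S$ and one candidate elsewhere, and let $Y$ be its set of $k$ leaves. Prompts are i.i.d. uniform vectors $x\in Y^N$, each with tree $\mathcal T_S$. Under task $i\in[N]$, the only correct response is the coordinate $x(i)$. The judge always uses $\mu$.

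The estimates below are uniform over deterministic learners, so by conditioning on the random seed we may fix one. Extend it arbitrarily to all feedback sequences. Let $\mathbb P_i$ be the law of the transcript under task $i$. Let $\mathbb P_0$ be its law when the feedback is i.i.d. from $\bar\mu$, independently of the prompts.

Given the first $t-1$ rounds, $y_t$ is a function of the fresh prompt $x_t$. Let $m_{t,i}$ be the conditional law of $\mathrm{err}_i(x_t,y_t)$. The coordinates of $x_t$ are independent, so conditionally on the past,
$$\sum_{i=1}^NI\bigl(x_t(i);y_t\bigr)\le I(x_t;y_t)\le\ln k .$$
If $x_t(i)$ and $y_t$ were independent, the first error would have law $m$. Pinsker's inequality and data processing therefore give
$$\sum_{i=1}^N\mathrm{TV}(m_{t,i},m)^2\le\tfrac12\ln k.$$

Fix $\delta\in(0,\frac12)$, and call task $i$ *exposed* in round $t$ if $\mathrm{TV}(m_{t,i},m)>\delta$. This is determined by the first $t-1$ rounds. Let $\tau_i$ be the first round in which $i$ is exposed. At most $\ln k/(2\delta^2)$ tasks are exposed per round, so
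$$\sum_{i=1}^N\mathbb P_0(\tau_i\le T)\le\frac{T\ln k}{2\delta^2}.\tag{4}$$

Let $R\ge1$ bound $|\ln(\mu_h(o)/\bar\mu(o))|$ over all pairs with $m_h\mu_h(o)>0$. Let $\Lambda_i$ be the log-likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ at the stopping time $\min\{\tau_i-1,T\}$. Under $\mathbb P_i$, each of its increments lies in $[-R,R]$ and has conditional mean
$$\sum_hm_{t,i}(h)\,D(\mu_h\|\bar\mu)\le I+R\delta .$$
The Azuma–Hoeffding inequality gives $\mathbb P_i\bigl(\Lambda_i>T(I+2R\delta)\bigr)\le e^{-T\delta^2/2}$. The event $\{\tau_i\le T\}$ is determined at this stopping time. A change of measure and (4) thus yield
$$\frac1N\sum_{i=1}^N\mathbb P_i(\tau_i\le T)\le e^{-T\delta^2/2}+e^{T(I+2R\delta)}\frac{T\ln k}{2\delta^2N}.$$

For $T=\lfloor(1-\delta)\ln N/(I+2R\delta)\rfloor$, the right side tends to $0$ as $N\to\infty$. In each round before $\tau_i$, the learner fails under $\mathbb P_i$ with conditional probability at least $1-1/k-\delta$. Averaging over $i$, we obtain
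$$\liminf_{N\to\infty}\frac{M_N}{\ln N}\ge\frac{(1-\delta)(1-1/k-\delta)}{I+2R\delta}.$$
Letting $\delta\to0$ and using (i) proves (ii).

To show (iii), give each of $n$ prompts the tree from Lemma B.3 and an independent uniform correct response. Fix one prompt. The solutions of the other prompts, and the verdicts on them, can be simulated with the learner's internal randomness. Lemma B.3 therefore gives at least $1/(256C)$ expected failures on the fixed prompt. Summing over the prompts completes the proof. ∎

A group of rollouts, or several votes on one rollout, is a sequence of rounds on the same prompt. Part (iii) therefore covers every group size and every voting rule, with each judgment counted as one round.

### 3.3 Replacing Demonstrations

Algorithm 1 appears to enumerate the class. When the prior is an autoregressive policy, it need not.

We count unit-cost real operations, evaluations of next-step probabilities, and linear optimizations over the sets $\mathcal J_h$. The algorithm is given $C$. Any positive lower bound can replace $C$ in both the algorithm and its guarantees.

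**Theorem 3.4.** *Suppose that each prompt $x$ has a unique correct response $y^\star$, and that the learner may stay on a prompt until it is solved.*

*(i) Given a strictly positive policy $\pi$, Algorithm 1 finds $y^\star$ after at most*
$$\frac{\ln(1/\pi(y^\star\mid x))+\varepsilon}{C}$$
*failures in expectation. Round $t$ takes time polynomial in $t$, $H$, $K$, $|\mathcal O|$, $1/\varepsilon$ and $\ln(1/\min_y\pi(y\mid x))$.*

*(ii) Consider any supervised procedure that forms a strictly positive policy $\pi_n$ from the solutions of the first $n-1$ prompts. It can be run exactly with the judge in place of demonstrations. The expected total number of failures is at most*
$$\frac1C\Bigl(1+\mathbb E\sum_n\ln\frac1{\pi_n(y_n^\star\mid x_n)}\Bigr).$$

*(iii) Suppose that a deterministic polynomial-time next-step learner makes at most $M\ge1$ mistakes when shown the correct steps one at a time. Then all prompts can be solved, with polynomial-time rounds, at a total of $O(M\ln(KH)/C)$ expected failures.*

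*Proof.* To show (i), let $\mathcal F$ be the set of responses to $x$ and let $\rho=\pi(\cdot\mid x)$. The failure bound is Theorem 3.3(i).

Every update of $w$ or $\lambda_j$ multiplies the weight of each $z$ by a number $a_h$, where $h$ is the first step at which $z$ departs from a fixed response $y$. This leaves the next-step probabilities unchanged at every prefix off the path of $y$. For an update of $w$, the new unnormalized mass of $y_{1:h}$ is $\sum_{i>h}w^y_ia_i$, including $i=\infty$, and the mass of each sibling of $y_{1:h}$ is multiplied by $a_h$. The same holds for $\lambda_j$. Hence each update and each greedy decoding takes $O(HK)$ operations on a table of the modified prefixes.

Choosing a plan is a concave maximization over the variables $w^y_he_h(o)$. There are at most $(H+1)(|\mathcal O|+1)$ of them, they range over a product of simplices, and each is at least $e^{-B}$. The ellipsoid method solves this problem in time polynomial in the dimension, $B$ and $\ln(1/\xi)$. Finally, all multipliers are at least the current tolerance, so
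$$B\le C+\ln\frac1{\min_y\pi(y\mid x)}+t\ln\frac{8t^2}{\varepsilon}.$$
The number of inner iterations is therefore polynomial.

To show (ii), apply (i) on the $n$-th prompt with $\pi_n$ and $\varepsilon=1/(2n^2)$. Pass the verified solution to the supervised procedure.

To show (iii), first submit the response that the next-step learner generates when told that all its predictions are right. If this fails, the learner makes $M_x\ge1$ mistakes along $y^\star$, and $\sum_xM_x\le M$.

In that case define $\pi$ as follows. At a prefix, run a copy of the learner with the steps of that prefix as labels. Give probability $1/(3KH)$ to each child it does not predict, and the remainder to its prediction. Then
$$\pi(y^\star\mid x)\ge\tfrac23(3KH)^{-M_x}\ge(5KH)^{-M_x}.$$
Apply (i) with $\varepsilon=1$, then show $y^\star$ to the learner. The expected total number of failures is at most $M+M(1+\ln(5KH))/C$. ∎

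Independent sampling needs $1/\pi(y^\star\mid x)$ attempts on average. Part (i) replaces this by its logarithm divided by $C$.

Part (iii) applies to the linear autoregressive models of Mousavi-Hosseini and Erdogdu (2026). With features of norm at most $1$ and margin $\sigma$, the Perceptron has $M\le4/\sigma^2$. Their process-reward guarantee uses an exact verifier. We obtain $O(\ln(KH)/(\sigma^2C))$ failures with any judge.

### 3.4 Amplifying a Weak Judge

When a prompt may have an arbitrary set of correct responses, the class of all tasks is too large for Theorem 3.3 to be useful. We handle this case with a second algorithm.

We say that the judge *admits rate* $r>0$ if, for every $m\in\mathcal M$, there are positive numbers $g_h(o)$, called *bets*, such that
$$\sum_o\mu(o)g_h(o)\le1\quad(h\in[H],\ \mu\in\mathcal J_h),\qquad\sum_{h=1}^H\frac{m_h}{g_h(o)}\le1-r\quad(o\in\mathcal O).\tag{5}$$
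By Lemma B.4, every judge admits the rate $r=C/(128\ln(64/C))$, with efficiently computable bets.

> **Algorithm 2.** The inputs are a strictly positive policy $\pi$ and a threshold $A\in(1,\infty]$. Each prefix $v$ has a capital $G(v)$, initially $1$. Let $\mathrm{sib}(z)$ be the set of siblings of prefixes of $z$. A response that has already failed has weight $0$. Any other response $z$ has weight
> $$w(z)=\pi(z\mid x)\prod_{v\in\mathrm{sib}(z)}G(v)^{-1}.$$
> While some weight is positive:
>
> 1. Let $\lambda$ be the normalized weights. Submit a response $y$ that is greedy for $\lambda$, and stop if it is correct.
> 2. Take bets for $m=\lambda^y$. On verdict $o$, multiply $G(y_{1:h})$ by $g_h(o)$ for each $h$.
> 3. If a capital has reached $A$, set it to $\infty$ and call its prefix *locked*.

The capital $G(v)$ is the accumulated evidence against the claim that the last step of $v$ is a first error. As in Theorem 3.4, a round changes next-step probabilities only along $y$. It costs $O(HK)$ operations apart from computing the bets.

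**Theorem 3.5.** *Suppose that the judge admits rate $r$, and let $\delta\in(0,1)$.*

*(i) For any nonempty set of correct responses, Algorithm 2 with suitable inputs finds one with probability at least $1-\delta$ within*
$$T=O\Bigl(\frac{KH}r\ln\frac{KH}{r\delta}\Bigr)\ \text{rounds}.$$

*(ii) The first error of any incorrect response can be computed in $T\lceil\log_2H\rceil$ rounds, with error probability at most $\delta\lceil\log_2H\rceil$.*

*(iii) If the correct response $y^\star$ is unique and $A=\infty$, the expected number of failures is at most $\ln(1/\pi(y^\star\mid x))/r$.*

*Proof.* Lemma B.1 gives $\lambda^y\in\mathcal M$, so the bets exist. If $z$ first departs from $y$ at step $h$, then $y_{1:h}$ is the only prefix of $y$ in $\mathrm{sib}(z)$. A failure therefore divides $w(z)$ by $g_h(o)$ and removes the weight of $y$. Locking only lowers weights. By (5), the total weight after $t$ failures is at most $e^{-rt}$.

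To show (i), let $\pi$ choose uniformly among the children at each step, and let $A=T/\delta$. Choose $T$ of the stated order with
$$rT>H\ln K+(K-1)H\ln(T/\delta).\tag{6}$$
Call a prefix a *frontier* if it is invalid and its parent is valid. Every response through a frontier $v$ has its first error at the last step of $v$. So from the first visit to $v$ until it is locked, $G(v)$ is a nonnegative supermartingale. By Ville's inequality, $v$ is locked with conditional probability at most $1/A$. Each round visits at most one frontier. Hence, with probability at least $1-\delta$, no frontier is locked in the first $T$ rounds.

Assume this event. Once a child of a node is locked, its siblings have weight zero and are never visited again. Each node therefore has at most one locked child. Walk down from the root, taking the locked child if there is one and any valid child otherwise. A locked child of a valid node is valid, because it is not a frontier. The walk thus ends at a correct response $z$ such that no member of $\mathrm{sib}(z)$ is locked. Consequently
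$$w(z)\ge K^{-H}A^{-(K-1)H}.$$
This holds after each of the first $T$ failures, so the algorithm does not run out of weight. After $T$ failures it would contradict (6) and the bound $e^{-rT}$.

To show (ii), test whether $y_{1:j}$ is valid by running the search from (i) for $T$ rounds on the tree in which the first $j$ steps are forced to be $y_{1:j}$. If the prefix is invalid, the search cannot succeed. If it is valid, first errors in this tree agree with those in the original tree, so the search succeeds with probability at least $1-\delta$. Binary search over $j$ finds the longest valid prefix.

To show (iii), note that a failure with first error $h$ multiplies $\pi(y^\star\mid x)/w(y^\star)$ by $g_h(o)$. This ratio, frozen at success, is a supermartingale started at $1$. After $t$ failures it is at least $\pi(y^\star\mid x)e^{rt}$. The number $Z$ of failures therefore satisfies $\mathbb Ee^{rZ}\le1/\pi(y^\star\mid x)$, and Jensen's inequality completes the proof. ∎

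**Remark 3.6.** Consider a family of judges indexed by $H$, with $K$ polynomial in $H$. Theorem 3.5 and Lemma B.3 give a dichotomy: every prompt can be solved with probability $2/3$ in polynomially many rounds if and only if $1/C$ is polynomially bounded. In that case the judge also simulates a perfect judge with polynomially many calls.

## 4 Applications

We now evaluate (2) for concrete judges.

### 4.1 Biased Judges

For $\ell\le H$, define
$$\Delta_\ell=\min_{|S|=\ell}\ \min_\nu\ \max_{h\in S}\ \min_{\mu\in\mathcal J_h}\mathrm{TV}(\mu,\nu),$$
where $\nu$ ranges over distributions on $\mathcal O\cup\{\checkmark\}$, and put $\Delta_{H+1}=1$. Let $L$ be the largest $\ell$ with $\Delta_\ell=0$. This is the largest number of error positions that the judge can make look identical.

**Proposition 4.1.** *Every judge satisfies $K^{-L}\Delta_{L+1}^2\le C\le2K^{-L}(1+L\ln K)$.*

*Proof.* For the upper bound, choose $L$ positions whose sets share a distribution, select that distribution, and apply (3).

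For the lower bound, fix $S$ and $\mu$. If $|S|\le L$, then (3) gives $I(m^S,\mu)\ge K^{-L}$. Otherwise one of the first $L+1$ elements $h$ of $S$ has $\mathrm{TV}(\mu_h,\bar\mu)\ge\Delta_{L+1}$. Its weight is $m^S_h\ge K^{-L}/2$, and Pinsker's inequality finishes the proof. ∎

A judge that may misplace the error by up to $d$ steps has $L=\min\{H,2d+1\}$ and $\Delta_{L+1}\ge\frac12$. Its cost is exponential in $d$, but stays bounded as the horizon grows.

Now consider a judge that names the true step with probability at least $\gamma$ and never names an earlier one. It has $\Delta_2\ge\gamma/2$, so $C\ge\gamma^2/(4K)$. If $\gamma<\frac12$ and all its wrong verdicts name the last step, a large majority vote almost always names the last step. Voting then discards feedback that suffices for horizon-free learning.

### 4.2 Stopping at the First Flag

The judge in SGPO checks a response step by step and reports the first mistake that it finds. We model noisy checking as follows. Fix $0<\alpha<\beta\le1$. If the first error is at step $h$, each earlier step is flagged with probability $\alpha$, and step $h$ is flagged with probability $\beta$, all independently. Flags after step $h$ are arbitrary.

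Let $C_{\rm first}$ be the capacity when the verdict is the first flagged position, or "none". Let $C_{\rm all}$ be the capacity when the verdict is the whole vector $o\in\{0,1\}^H$ of flags.

**Theorem 4.2.** *Let $a=\ln\frac1{1-\alpha}$ and $\kappa=\frac{a\ln K}{a+\ln K}$.*

*(i) We have*
$$\frac{(\sqrt\beta-\sqrt\alpha)^2}{4K}\,e^{-\kappa H}\le C_{\rm first}\le2\bigl(1+H\ln K+e^a\ln H\bigr)e^{-\kappa H}.$$

*(ii) For every $H$, we have $C_{\rm all}\ge(\beta-\alpha)^2/(4K)$. This judge admits rate $(\beta-\alpha)^2/(32K)$, with bets that can be evaluated in $O(H)$ operations.*

*Proof.* To show (i), let $\ell=\lceil aH/(a+\ln K)\rceil$ and $p=(1-\alpha)^{H-\ell}$. Then
$$e^{-\kappa H}/K\le K^{-\ell}\le e^{-\kappa H}\le p\le e^ae^{-\kappa H}.$$

For the upper bound, let $S$ be the last $\ell$ steps. Given $F<\infty$, the first $H-\ell$ flags are independent of $F$. With probability $1-p$ one of them is raised, and the verdict is then determined by these flags. Hence $I(F;O\mid F<\infty)\le p\ln\ell$, and (3) gives the bound.

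For the lower bound, fix $S$ and $\mu$. If $|S|\le\ell$, then (3) gives $I(m^S,\mu)\ge K^{-\ell}$, which suffices. Otherwise $S$ has at least two elements and $s_1\le H-\ell$, so $q=(1-\alpha)^{s_1-1}\ge p$. The verdict $s_1$ has probability $q\beta$ under $\mu_{s_1}$ and $q\alpha$ under $\mu_{s_2}$. The left inequality in (1) reads $D(\mu\|\nu)\ge\sum_o(\sqrt{\mu(o)}-\sqrt{\nu(o)})^2$, and so
$$D(\mu_{s_1}\|\bar\mu)+D(\mu_{s_2}\|\bar\mu)\ge\tfrac12q(\sqrt\beta-\sqrt\alpha)^2.$$
Both positions have weight at least $1/(2K)$ under $m^S$, which proves (i).

To show (ii), note that for $h<h'$ the flag at step $h$ has mean $\beta$ under $\mathcal J_h$ and mean $\alpha$ under $\mathcal J_{h'}$. Hence $L=1$ and $\Delta_2\ge(\beta-\alpha)/2$, and Proposition 4.1 gives the bound on $C_{\rm all}$.

For the bets, put $\theta=(\beta-\alpha)/8$ and $g_h=1+u_h$, where
$$u_h(o)=\theta\sum_{j<h}m_j(o_j-\alpha)-\theta\,(o_h-\beta)\sum_{h<j\le H}m_j .$$
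Each $u_h$ has mean zero under $\mathcal J_h$, and $|u_h|\le\theta\sum_{j\in[H]\setminus\{h\}}m_j\le\frac18$. With $P=\sum_{j<h\le H}m_jm_h$, every verdict satisfies
$$\sum_{h=1}^Hm_hu_h=\theta(\beta-\alpha)P,\qquad\sum_{h=1}^Hm_hu_h^2\le2\theta^2P .$$
Using $1/(1+u)\le1-u+2u^2$, we get
$$\sum_{h=1}^H\frac{m_h}{g_h(o)}\le1-m_\infty-\frac{(\beta-\alpha)^2}{16}P.$$
For $m\in\mathcal M$ we have $m_h\le1-1/K$ for all $h\le H$. Therefore $2P=(1-m_\infty)^2-\sum_{h\le H}m_h^2\ge1/K-2m_\infty$. This gives (5) with the stated rate. ∎

SGPO's partial credit is a function of the reported position. By Lemma B.3, under the first protocol it needs $\Omega(e^{\kappa H}/H)$ judgments before its first success on some problem, whatever its group size and number of votes. So does every other algorithm, even if $\beta=1$. For fixed $K$ and $\beta$ and for $\alpha\to0$, the first protocol has polynomial cost exactly when $\alpha=O(\ln H/H)$. The second tolerates any fixed $\alpha<\beta$.

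### 4.3 Discussions

The exact constant in Theorem 3.3(ii) is a limit in $N$ for a fixed judge, with prompts chosen by the environment. When the learner chooses prompts, our bounds differ by a factor $O(\ln(4K/C^2))$.

The general lower bounds use forced steps. If every step offered a known wrong candidate, a learner might probe some judges by planting errors. This does not affect the hardness in Theorem 4.2, where the uncertain steps come last and an error planted before them reveals nothing.

We assume that the true task is in the class and that the sets $\mathcal J_h$ are known. The constraint on verdicts must hold conditionally on each response and on the past. This is stronger than good average accuracy on a benchmark, and in Theorem 4.2 it requires fresh noise on each call. We have run no experiments, and the predicted advantage of reporting all flags remains to be tested on language-model judges.

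## 5 Conclusion

The worst-case value of a step-wise judge is given by one number, its capacity. It determines the minimax number of failures exactly to first order. It also gives a rate at which failures can replace demonstrations, and decides whether the judge makes long problems tractable. Two questions remain: whether the capacity can be attained without knowing the judge, and how closely a plain policy-gradient update can approach it.

## A Related Works

**Exact step-level feedback.** Jia et al. (2025) show that outcome and process supervision are comparable under coverage assumptions. Mousavi-Hosseini and Erdogdu (2026) show that exact process rewards remove an exponential barrier for linear models. Balcan et al. (2026) characterize online learning of verifiers from exact first-error labels and use the learned verifiers to amplify generators.

**Imperfect step-level feedback.** Rohatgi et al. (2025) use backtracking to tolerate approximate value functions. Sunkaraneni et al. (2026) amplify local critics that have a positive edge by repetition. Wolf et al. (2026) prove that reflection which locates early errors makes in-context search efficient. Li et al. (2026) determine bias floors for learning from a fixed process reward model. Each of these works analyzes a particular form of error. We are not aware of an earlier characterization for arbitrary first-error judges.

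**Learning from noisy feedback.** The closest formal model is that of Wu et al. (2023), who also describe noise by convex sets of distributions. Their observations do not depend on the prediction. Their general bounds assume that the sets are pairwise separated, and match up to a factor $\ln N$. Our sets may overlap, and the learner must steer its errors toward positions that the judge can distinguish. Emamjomeh-Zadeh and Kempe (2017) obtain capacity-type bounds for corrective feedback that is right more than half the time. The case $H=1$ of our problem is learning with bandit feedback, studied for finite classes by Filmus et al. (2024).

**Techniques.** Minimizing mutual information over a convex family of channels comes from the theory of arbitrarily varying channels (Blackwell et al., 1960). Turning a Bayesian information bound into a worst-case algorithm by a minimax argument follows Lattimore and György (2021) and Xu and Zeevi (2023); see also Foster et al. (2021). We solve the resulting game by the method of Freund and Schapire (1999). The change of measure in Theorem 3.3(ii) is the usual one for strong converses. The bets in Lemma B.4 are those of Le Cam–Birgé testing, and Algorithm 2 is in the spirit of sequential decoding (Fano, 1963). The parts specific to this paper are the polytope $\mathcal M$ and formula (2), the matching converse, the implementation on autoregressive policies, and the locking argument for arbitrary solution sets.

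## B Missing Proofs

The first lemma identifies the first-error distributions of greedy responses.

**Lemma B.1.** *If $y$ is greedy for $\lambda$, then $\lambda^y\in\mathcal M$. Every $m\in\mathcal M$ and every selection $\mu$ satisfy $I(m,\mu)\ge C(1-m_\infty)$.*

*Proof.* Let $p_h$ be the probability under $\lambda$ that $y_{1:h}$ is valid, given that $y_{1:h-1}$ is valid. Under each task, a valid prefix has a valid child, and there are at most $K$ children. Greediness therefore gives $p_h\in[1/K,1]$. We have
$$\lambda^y_h=p_1\cdots p_{h-1}(1-p_h),\qquad\lambda^y_\infty=p_1\cdots p_H .$$
This vector is affine in each $p_h$ separately. It equals $m^S$ when $p_h=1/K$ for $h\in S$ and $p_h=1$ otherwise. Hence it lies in $\mathcal M$.

The function $m\mapsto I(m,\mu)-C(1-m_\infty)$ is concave, since mutual information is concave in the input distribution. It vanishes at $m^\emptyset$, and it is nonnegative at every other $m^S$ by (2). So it is nonnegative on $\mathcal M$. ∎

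The second lemma shows that one random plan serves all tasks at once.

**Lemma B.2.** *In each round of Algorithm 1, every $f\in\mathcal F$ satisfies $\frac1n\sum_{j=1}^n\psi_f(y^j,e^j)\ge-4\xi$.*

*Proof.* Fix $j$, and write $y=y^j$ and $m=\lambda_j^y$. Since $w$ is strictly positive, $m_h>0$ implies $w^y_h>0$. The multipliers of plans for $y$ form a compact convex set. By the minimax theorem,
$$\max_e\sum_f\lambda_j(f)\psi_f(y,e)=\min_\mu\max_e\sum_{h,o}m_h\mu_h(o)\ln e_h(o)-C(1-m_\infty).$$
Given $\mu$, take
$$e_h(o)=\xi+(1-\xi)\frac{m_h\mu_h(o)}{w_h^y\,\bar\mu(o)},$$
with $e_h(o)=1$ when $\bar\mu(o)=0$. This defines a plan, and the double sum is at least
$$\ln(1-\xi)+I(m,\mu)+D(m\|w^y).$$
By Lemma B.1, the maximal score is at least $\ln(1-\xi)\ge-2\xi$. The plan chosen by the algorithm therefore has $\lambda_j$-average score at least $-3\xi$.

All multipliers lie in $[\xi,1/\min_fw(f)]$, so all scores lie in an interval of length $B$. With $\eta=4\xi/B^2$, Hoeffding's lemma gives
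$$\ln\sum_f\lambda_j(f)e^{-\eta\psi_f(y^j,e^j)}\le3\xi\eta+\frac{\eta^2B^2}8=\frac72\xi\eta .$$
The left side is the logarithm of the normalizer in the update of $\lambda_j$. Since $\lambda_{n+1}(f)\le1$, we obtain
$$\ln w(f)-\eta\sum_{j=1}^n\psi_f(y^j,e^j)\le\frac72n\xi\eta .$$
Finally, $\ln(1/w(f))\le B$ and $B/(\eta n)\le\xi/2$. Dividing by $\eta n$ proves the claim. ∎

The third lemma is a lower bound for a single prompt with unrestricted repetition.

**Lemma B.3.** *There are a tree with $k$ leaves, $2\le k<4K/C^2$, and a selection $\mu$ with the following property. If the unique correct response is uniform and the judge uses $\mu$, then any learner succeeds within $\lfloor1/(64C)\rfloor$ rounds with probability at most $\frac12$. It has at least $1/(256C)$ expected failures before its first success.*

*Proof.* Let $S_0$ and $\mu$ attain (2), and let $\ell$ be the least positive integer with $K^{-\ell}\le C^2/4$. Since $C<2$, we have $K^\ell<4K/C^2$. Let $S$ consist of the first $\min\{\ell,|S_0|\}$ elements of $S_0$.

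We claim that $I(m^S,\mu)\le2C$. This is clear if $S=S_0$. Otherwise, for $F\sim m^{S_0}$, identity (3) and the chain rule give
$$I(m^S,\mu)=\mathrm{ent}(K^{-\ell})+\mathbb P(F\in S)\,I(F;O\mid F\in S)\le2K^{-\ell/2}+I(m^{S_0},\mu)\le2C .$$

Use the tree $\mathcal T_S$, which has $k=K^{|S|}$ leaves, and put $T=\lfloor1/(64C)\rfloor$. Fix a deterministic learner, extended to all feedback sequences. Let $\mathbb P_z$ be the law of the transcript when $z$ is correct, and let $\mathbb P_0$ be its law under i.i.d. feedback from $\bar\mu$. Put $d_h=D(\mu_h\|\bar\mu)$ and
$$E_z=\Bigl\{\sum_{t\le T}d_{\mathrm{err}_z(x,y_t)}>\tfrac18\Bigr\}.$$
Since $d_\infty=\ln k>\frac18$, success within $T$ rounds implies $E_z$. For fixed $y$ and uniform $z$, the first error has law $m^S$. Markov's inequality thus gives
$$\frac1k\sum_z\mathbb P_0(E_z)\le8T\,I(m^S,\mu)\le\frac14 .$$

Define $\mathbb P'_z$ by drawing the feedback of round $t$ as under $\mathbb P_z$ while the running sum, including round $t$, is at most $\frac18$, and from $\bar\mu$ afterwards. Then $\mathbb P'_z(E_z)=\mathbb P_z(E_z)$. The chain rule gives $D(\mathbb P_z'\|\mathbb P_0)\le\frac18$, so Pinsker's inequality gives $\mathbb P_z(E_z)\le\mathbb P_0(E_z)+\frac14$. Averaging over $z$, and then over the learner's random seed, proves the first claim.

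The first round also fails with probability at least $\frac12$. The expected number of failures is therefore at least $\frac12\max\{T,1\}\ge1/(256C)$. ∎

The last lemma converts capacity into bets.

**Lemma B.4.** *Every judge admits the rate $r=C/(128\ln(64/C))$. The bets can be computed in time polynomial in $H$, $|\mathcal O|$ and $\ln(1/r)$.*

*Proof.* Define
$$c=1-\max_{S,\mu,\nu}\sum_{h=1}^Hm^S_h\,b(\mu_h,\nu)^2,$$
where $\nu$ ranges over distributions on $\mathcal O$. Taking $|S|=1$ shows that $c\le1/K$. A maximizing set $S$ satisfies $K^{-|S|}\le c$.

We first show that $c\ge2r$. Fix maximizers $S,\mu,\nu$, and let $\ell\le|S|$ be least with $K^{-\ell}\le c$. Let $m=m^{S'}$, where $S'$ consists of the first $\ell$ elements of $S$. Every positive entry of $m$ is at least $K^{-\ell}>c/K\ge c^2$. Truncating $S$ removes mass at most $c$ from the finite positions, so
$$\sum_hm_h\,b(\mu_h,\nu)\ge\sum_hm_h\,b(\mu_h,\nu)^2\ge1-2c\ge0 .$$
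Put $\phi(o)=\sum_hm_h\sqrt{\mu_h(o)}$, which is at most $\sqrt{\bar\mu(o)}$ by Jensen's inequality. By the Cauchy–Schwarz inequality,
$$\sum_hm_h\,b(\mu_h,\bar\mu)=\sum_o\phi(o)\sqrt{\bar\mu(o)}\ge\sum_o\phi(o)^2\ge\Bigl(\sum_o\phi(o)\sqrt{\nu(o)}\Bigr)^2\ge1-4c .$$
Whenever $m_h>0$ we have $\mu_h\le c^{-2}\bar\mu$. So (1) gives $I(m,\mu)\le16c\ln(e/c)$, and hence $C\le32c\ln(e/c)$. Since $\ln(eu)\le u$ for $u>0$, we also have
$$\ln(e/c)\le\ln(64/C)+\frac{C}{64c}.$$
Together these give $C\le64c\ln(64/C)$, that is, $c\ge2r$.

Now fix any $m\in\mathcal M$. Let $\mathcal G$ be the convex set of positive arrays $g$ that satisfy the first condition in (5), and put
$$\Phi(g,\nu)=\sum_{h=1}^Hm_h\sum_o\frac{\nu(o)}{g_h(o)}.$$
This function is convex in $g$ and linear in $\nu$.

Suppose that $\nu$ is strictly positive. Let $\mu_h$ maximize $b(\cdot,\nu)$ over $\mathcal J_h$, with value $b_h>0$. The derivative of $b(\cdot,\nu)$ at $\mu_h$ toward any $\mu\in\mathcal J_h$ is nonpositive. It follows that $\mu$ is supported on the support of $\mu_h$, and that
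$$\sum_o\mu(o)\sqrt{\nu(o)/\mu_h(o)}\le b_h .$$
Take $g_h(o)=b_h^{-1}\sqrt{\nu(o)/\mu_h(o)}$ on this support, and let $g_h(o)$ be arbitrarily large elsewhere. Then $g\in\mathcal G$. Since $m$ is a mixture of the vectors $m^S$,
$$\inf_{g\in\mathcal G}\Phi(g,\nu)\le\sum_{h=1}^Hm_hb_h^2\le1-c.$$
For a general $\nu$, apply this to $\nu'=(1-s)\nu+s\,\mathrm{Unif}(\mathcal O)$, use $\Phi(g,\nu)\le\Phi(g,\nu')/(1-s)$, and let $s\to0$.

The minimax theorem now gives $\inf_g\max_\nu\Phi\le1-2r$. In particular, some $g\in\mathcal G$ has $\max_\nu\Phi(g,\nu)\le1-7r/4$, which implies (5).

For the running time, replace this $g$ by $(1-r/4)\min\{g,4/r\}+r/4$. The new array lies in $\mathcal G$, has entries in $[r/4,4/r]$, and satisfies
$$\max_\nu\Phi\le\frac{1-3r/2}{1-r/4}\le1-\frac{5r}4 .$$
It therefore suffices to minimize the convex function $\max_\nu\Phi(\cdot,\nu)$ over the part of $\mathcal G$ in this box, to accuracy $r/4$. The ellipsoid method does so in the stated time. ∎
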